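# Nearest Neighbor Descent with polylogarithmic lists reaching the exact $K$-Nearest Neighbor graph on a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest Neighbor Descent (NND) builds a $K$-nearest neighbor ($K$-NN) graph by starting from random lists and repeatedly replacing each list with the best $K$ points among its members and their lists. Baron and Darling conjectured that $\lceil 2\log_K n\rceil$ rounds suffice on data where the method works. They proved convergence for a substitute based on range queries, and left the ranking-based iteration open even for random points on a circle. We analyze that iteration in its forward form, which uses no reverse neighbors and no randomness after initialization. For $n$ samples from a positive Lipschitz density on a closed manifold, and $K$ at least a fixed power of $\log n$, it returns the exact $K$-NN graph within $\log_K n+3/4$ rounds with high probability. The recall rises from $o(1)$ to $1$ in two rounds. Lists of logarithmic length are necessary.

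## 1 Introduction

Many methods in machine learning, from spectral clustering to nonlinear dimension reduction, begin by computing the $K$-NN graph of a data set $X=\{x_1,\dots,x_n\}$. Exhaustive search needs order $n^2$ distance evaluations. A standard alternative is Nearest Neighbor Descent, introduced by Dong, Charikar and Li [3] and used, for instance, in UMAP [10]. It requires no coordinates and no index.

In its simplest form, each point $v$ holds a list $L_t(v)$ of $K$ other points. The lists are random at time $0$, and

$$
L_t(v)=\text{the $K$ points nearest to $v$ in }\Big(\bigcup_{u\in L_{t-1}(v)\cup\{v\}}L_{t-1}(u)\Big)\setminus\{v\}. \tag{1.1}
$$

We call this *forward* NND. It is the update rule that Baron and Darling write down for theoretical analysis [1, §3.4], here applied to all points simultaneously. It is also the neighbor exploring step of LargeVis [13]. The implementations in [2, 3] additionally follow edges backward.

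Dong et al. supported their method with a heuristic argument that treats the lists as independent and uniform in a ball at every round, and they measured a cost of about $n^{1.14}$. Baron and Darling [1, 2] observed termination within

$$
\lceil 2\log_K n\rceil \text{ rounds} \tag{1.2}
$$

and conjectured that this bound holds whenever the method works. They showed that NND fails on generic metrics. They also proved an $O(n\log n)$ bound, on a homogeneous Poisson process, for an algorithm in which rankings are replaced by range queries. For the ranking-based algorithm they were unable to make the argument rigorous, even on a circle [1, §4.2]. Other theory for graph methods, such as [7, 12], concerns search on a graph that has already been built. We know of no published near-linear guarantee for (1.1) on geometric data.

There are two obstacles. First, every list is a deterministic function of the same initial graph, so the independence in the heuristic does not hold. Second, each edge at time $t$ is made from two edges at time $t-1$. An error in a one-round estimate is therefore liable to double in the next round, and for polylogarithmic $K$ there are order $\log n/\log\log n$ rounds.

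We overcome both for data on a closed manifold of any fixed dimension, with a nonuniform density and a possibly asymmetric dissimilarity. We show that, with high probability,

$$
\text{the farthest member of } L_t(v) \text{ has rank } (1+o(1))\,n/K^t \tag{1.3}
$$

for every $v$ and every round but the last two, after which all lists are exact. This proves the bound (1.2) for forward NND in this setting, with the sharp leading constant $1$ in place of $2$.

*Outline.* Section 2 describes the data and the algorithm. Section 3 states the theorem and its consequences, outlines the proof, and collects the geometric and probabilistic tools. Section 4 contains the main proof, and Section 5 lists the remaining questions. Three auxiliary proofs are in the Appendix.

## 2 Set-up

### 2.1 Preliminary

*Basic manifold set-up.* Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge1$, with geodesic distance $d$. The points of $X$ are i.i.d. from a positive Lipschitz density $p$. They are compared by a dissimilarity $\sigma$ satisfying

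$$
\sigma(x,y)\ge c\,d(x,y),\qquad |\sigma(x,y)-d(x,y)|\le C\,d(x,y)^2. \tag{2.1}
$$

Symmetry is not required. Examples are the Euclidean distance on an embedded submanifold, and $\sqrt{2\,\mathrm{KL}}$ on a closed, smooth, identifiable statistical manifold with its Fisher metric. Any ties are broken in advance by an arbitrarily small perturbation of $\sigma$. We write $NN(v)$ for the $K$ points of $X\setminus\{v\}$ with the smallest values of $\sigma(v,\cdot)$.

*Basic notation.* The constants $C,c$, and those in $O(\cdot)$, depend only on $\mathcal M,p,\sigma$. In particular they do not depend on the round. We take $n$ large, write $\alpha$ for the volume of the unit ball in $\mathbb R^m$, and put $\lambda:=(\log n)^2$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda}$. We intersect polynomially many such events without comment. An event $E$ holds w.o.p. *on* $F$ if $\mathbb P(F\setminus E)\le e^{-c\lambda}$.

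### 2.2 The descent

**Definition 1.** The *initial lists* $L_0(v)$, $v\in X$, are independent, uniformly random ordered $K$-tuples of distinct points of $X\setminus\{v\}$. Their coordinates are called *entries*. For $t\ge1$, the *pool* of $v$ is

$$
P_t(v):=\Big(\bigcup_{u\in L_{t-1}(v)\cup\{v\}}L_{t-1}(u)\Big)\setminus\{v\},
$$

and $L_t(v)$ consists of the $K$ points of $P_t(v)$ nearest to $v$.

A round uses at most $n(K^2+K)$ evaluations of $\sigma$. A point of $NN(v)$ that enters the pool of $v$ stays in its list forever.

## 3 Main result

**Assumption 1.** Except in Proposition 3.2, we assume $(\log n)^{240m}\le K\le n^{1/3}$ and set
$$\tau:=\lfloor \log_K n-5/4\rfloor\ge1 .$$

**Theorem 3.1.** *With probability at least $1-\exp(-c\log^2 n)$, the following hold for every $v\in X$.*

*(a) For $1\le t\le\tau$, the farthest member of $L_t(v)$ has rank $\big(1+O(K^{-1/(20m)})\big)\,n/K^t$ among the neighbors of $v$.*

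*(b) $|L_\tau(v)\cap NN(v)|\le 2K^{3/4}$.*

*(c) $L_t(v)=NN(v)$ for all $t\ge\tau+2$.*

**Remark 1.** The exponent $240m$ has not been optimized, and the theorem does not cover the small values of $K$ used in practice. The sample enters only through Lemma 3.3, so the theorem also holds for any fixed point set satisfying the conclusions of that lemma.

### 3.1 Ramifications of Theorem 3.1

Since $\tau+2\le\log_Kn+3/4$, the exact graph costs $O(nK^2\log_K n)$ evaluations. This is the law measured in [2], and it is $n(\log n)^{O(m)}$ at the smallest allowed $K$. Other algorithms also achieve near-linear time on such data [9]. The content of the theorem is that the iteration (1.1) does so unaided.

By (b), the number of rounds is determined up to one. The list length is also of the right kind: it cannot be taken below logarithmic.

**Proposition 3.2.** *If $1\le K\le(1-\gamma)\log n$ for a fixed $\gamma>0$, then with probability tending to one the descent never produces the exact $K$-NN graph.*

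The proof is in Appendix 6.3.

### 3.2 Outline of the proof for Theorem 3.1

The list $L_t(v)$ is the result of a tournament on a tree whose leaves are about $K^t$ initial lists. The tree itself is determined by an $O(t/K)$ fraction of these lists, which we call its skeleton. Conditioning on the skeleton leaves the other lists independent. This replaces the independence assumed in the heuristic.

A point $x$ near $v$ may be eliminated on its way up the tree. Let $\delta_t(v,x)$ be the fraction of branches on which this would happen. We follow its variation in $v$, its variation in $x$, and its size. To first order, each of these three quantities is driven only by the preceding ones. The errors therefore grow like $t^3$ rather than $2^t$, which gives (1.3). The last two rounds use the many points lying between $v$ and each of its true neighbors.

#### 3.2.1 Local geometry

Put
$$
\varepsilon:=K^{-1/(20m)},\quad n_t:=nK^{-t},\quad r_t:=K^{-t/m},\quad M:=\lambda^6,\quad \zeta:=\lambda\varepsilon^2 .
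$$
Assumption 1 gives

$$
\tau+1\le\sqrt\lambda,\qquad M\le\varepsilon^{-1}\le K^{1/20},\qquad K^{5/4}\le n_\tau<K^{9/4},\qquad r_{t+1}=\varepsilon^{20}r_t . \tag{3.1}
$$

We measure distances in round $t$ by
$$
\rho_t(x,y):=\alpha\,p(x)K^t\sigma(x,y)^m,\qquad B_t(x,s):=\{y\in X\setminus\{x\}:\rho_t(x,y)\le s\}.
$$
Fix a constant $A$ such that $B_t(x,3)$ always lies within distance $Ar_t/4$ of $x$.

Suppose that $t\ge1$, $d(x,y)=O(r_t)$, and $d(x,x'),d(y,y')\le\beta r_t$ with $\varepsilon^2\le\beta\le1$. Then (2.1) and the Lipschitz property of $p$ give

$$
\rho_t(x',y')=\rho_t(x,y)+O(\beta),\qquad \rho_t(y',x')=\rho_t(x,y)+O(\beta). \tag{3.2}
$$

**Lemma 3.3.** *W.o.p. the following hold for all $z\in X$ and $1\le t\le\tau$.*

*(G1) $|B_t(z,s)|=(s+O(\varepsilon^2))n_t$ for $0\le s\le3$.*

*(G2) Let $\omega\ge\varepsilon^2$, and let $\Theta:B_t(z,2)\to\mathbb R$ satisfy $|\Theta(u)-\Theta(u')|\le\omega$ whenever $d(u,u')\le\varepsilon r_t$. Then only $O(\omega n_t)$ points $u\in X$ satisfy both $|\rho_t(z,u)-1|\le2\varepsilon$ and $|\rho_t(z,u)-\Theta(u)|\le\omega$.*

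*(G3) If $w\in NN(z)$, then $d(z,w)\le C(K/n)^{1/m}$, and at least $cK$ points $y$ satisfy $y\in NN(z)$ and $w\in NN(y)$.*

The proof is in Appendix 6.1. Part (G3) counts common neighbors through the mass of an intersection of $K$-NN balls, as in [11]. From now on we fix a sample satisfying the lemma. By (3.2) and (G1),

$$
|B_t(u,s)\,\triangle\,B_t(u',s)|=O(\beta n_t)\quad\text{if } s\le2,\ d(u,u')\le\beta r_t,\ \varepsilon^2\le\beta\le\varepsilon. \tag{3.3}
$$

#### 3.2.2 Two concentration results

**(C1)** (Freedman [5].) Let $Z$ be a sum of adapted $[0,1]$-valued variables whose conditional means add up to at most $a$. With probability at least $1-2e^{-\lambda/2}$, $Z$ is within $\sqrt{a\lambda}+\lambda$ of the sum of these conditional means.

**(C2)** (Finner's inequality [4] with Hoeffding's lemma; see also [6].) Let $Z_1,\dots,Z_k\in[0,b]$ be functions of independent variables, each variable being an argument of at most $M$ of the functions. Then
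$$
\mathbb P\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{Mkb^2}\Big).
$$

## 4 Main proof

In rounds $1\le t\le\tau$ we analyze a *capped* descent. Its list $L_t(v)$ consists of the $K$ nearest points of $P_t(v)\cap B_t(v,1+\varepsilon)$, or of all of them if there are fewer than $K$. A list with $K$ members is *full*. As long as all lists are full, the capped descent coincides with the true one. Proposition 4.5 will show that w.o.p. they always are.

Let $\theta_t(v)$ be the largest value of $\rho_t(v,\cdot)$ on $L_t(v)$ if this list is full, and $1+\varepsilon$ otherwise. Then

$$
w\in L_t(v)\iff w\in P_t(v)\ \text{ and }\ \rho_t(v,w)\le\theta_t(v). \tag{4.1}
$$

**Definition 2.** Let $0\le t\le\tau+1$. A *chain* from $(v,t)$ is a sequence $u_t=v,u_{t-1},\dots,u_0$ with $u_j\in L_j(u_{j+1})\cup\{u_{j+1}\}$. Its *leaf* is $u_0$, and $\Lambda_t(v)$ is the set of all leaves.

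- A chain is *proper* if $u_j\ne u_{j+1}$ for all $j$. The *skeleton* $\mathrm{Sk}_t(v)$ is the set of leaves of improper chains.
- A proper chain is *simple* if no other chain from $(v,t)$ has the same leaf.
- Step $j\ge1$ of a proper chain is *outer* if $\rho_j(u_{j+1},u_j)>1-\varepsilon$. A proper chain with no outer step is *inner*.
- A proper chain is *open at* $x$ if $\rho_j(u_j,x)\le\theta_j(u_j)$ for $1\le j<t$.

To *evaluate* $(v,0)$, read $L_0(v)$. To evaluate $(v,t)$, evaluate $(v,t-1)$ and then $(u,t-1)$ for each $u\in L_{t-1}(v)$, in a fixed order. This computes $L_t(v)$ and reads exactly the initial lists of $\Lambda_t(v)$. Each list to be read is chosen on the basis of those read before, so unread lists keep their original independent laws.

The skeleton satisfies $\mathrm{Sk}_0(v)=\emptyset$ and
$$
\mathrm{Sk}_{t+1}(v)=\Lambda_t(v)\cup\bigcup_{u\in L_t(v)}\mathrm{Sk}_t(u).
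$$
By induction, its lists can be read in the same adaptive manner without reading any others, and they determine all chains from $(v,t)$. Every point other than $v$ on such a chain is an entry of a skeleton list. Counting chains gives

$$
|\Lambda_t(v)|\le(K+1)^t\le 2K^t,\qquad |\mathrm{Sk}_t(v)|\le(K+1)^t-K^t\le2tK^{t-1}. \tag{4.2}
$$

**Lemma 4.1.** *Fix $v$, $t\le\tau+1$ and $W\subset X$, and put $a:=(1+\varepsilon^2)K|W|/n_t$. W.o.p. the initial lists of $\Lambda_t(v)$ have at most $a+\sqrt{a\lambda}+\lambda$ entries in $W$. If $|W|\le2n_t$, then w.o.p. those of $\mathrm{Sk}_t(v)$ have at most $3\lambda$ entries in $W$.*

*Proof.* Each newly read entry lies in $W$ with conditional probability at most $|W|/(n-K)$. Apply (4.2) and (C1). ∎

Every member of $L_t(v)$ is an entry of a list of $\Lambda_t(v)$. Taking $W$ to be a ball or a shell, we find that w.o.p., for all $v$ and $1\le t\le\tau$,

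$$
\theta_t(v)\ge1-C\varepsilon^2,\qquad |L_t(v)\setminus B_t(v,1-\varepsilon)|\le3\varepsilon K. \tag{4.3}
$$

In particular, at most $3\varepsilon tK^t$ proper chains from $(v,t)$ have an outer step. We record two further facts.

**(O1)** *Under (4.3), if $d(v,x)\le\varepsilon^3r_{t-1}$, then $\rho_j(u_j,x)<\theta_j(u_j)$ at every non-outer step $j\geq 1$ of a proper chain. Thus inner chains are open at $x$.*

Indeed, $d(u_{j+1},x)\le\varepsilon^3r_{t-1}+O(r_{j+1})\le\varepsilon^2r_j$. So (3.2) gives $\rho_j(u_j,x)\le1-\varepsilon+O(\varepsilon^2)$.

**(O2)** *If a proper chain is open at $w\ne v$ and $w\in L_0(u_0)$, then $w\in P_t(v)$.*

Indeed, induction with (4.1) gives $w\in L_j(u_j)\cup\{u_j\}$ for all $j<t$.

The next lemma says that no initial list is shared by many trees. Its proof is in Appendix 6.2.

**Lemma 4.2.** *Fix $1\le t\le\tau+1$ and $S\subset X$ with $|S|\le(1+1/\lambda)n_t$. W.o.p. every $b\in X$ belongs to at most $M$ of the sets $\Lambda_t(u)$, $u\in S$.*

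For $t\le\tau$ this applies to $S=B_t(v,1+\varepsilon)$. We use it to show that a pool behaves like a random sample, even for statistics that depend on the trees of its members.

**Lemma 4.3.** *Let $1\le t\le\tau$, $v\in X$ and $W:=B_t(v,1+\varepsilon)$.*

*(a) W.o.p. at most $t\varepsilon^2K^t$ proper chains from $(v,t)$ are not simple.*

*(b) For each $u\in W$, let $h(u)\in[0,1]$ be computed, by a rule fixed in advance, from the evaluation of $(u,t)$. W.o.p. on the event that all lists before time $t$ are full,*
$$
\frac1K\sum_{u\in P_t(v)\cap W}h(u)=\frac{1+O(\varepsilon t)}{n_t}\sum_{u\in W}h(u)+O(\varepsilon^2).
$$

*Proof.* Read the skeleton of $(v,t)$. In the lists of $\Lambda_t(v)\setminus\mathrm{Sk}_t(v)$, *conceal* the values of those entries that lie in $W$. Let $\mathcal G$ be generated by all the remaining information about the initial lists, including which entries are concealed.

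By Lemma 4.1, w.o.p. there are at most $(1+2\varepsilon)K$ concealed entries, and their values include all but $3\lambda$ points of $P_t(v)\cap W$. Given $\mathcal G$ and the previously uncovered values, each concealed value is uniform on $W$ with at most $K$ points removed. Since $|W|\ge K^{5/4}$, (C1) shows that w.o.p.

$$
\text{only } O(K^{3/4}) \text{ concealed values repeat an earlier one.} \tag{4.4}
$$

Call $u\in W$ *clean* if the evaluation of $(u,t)$ never reads a list with a concealed entry. Cleanness is $\mathcal G$-measurable, and so is the whole evaluation of a clean point. By Lemma 4.2, the following two $\mathcal G$-measurable properties hold w.o.p.:

- at most $2KM=O(K^{-1/5}|W|)$ points of $W$ are unclean;
- each $b$ lies in $\Lambda_t(u)$ for at most $M$ clean points $u$.

By (C1), w.o.p. only $O(K^{4/5})$ concealed values are unclean. Note that $K^{4/5}=o(\varepsilon^2K)$.

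*Part (a).* At $t=1$ all proper chains are simple. We pass from $t$ to $t+1$. Define the *excess* of a family of points $u$ as $\sum_u|\Lambda_t(u)|-|\bigcup_u\Lambda_t(u)|$. Adding a point increases the excess by an amount between $0$ and $2K^t$.

Uncover the concealed values in order, adding the clean ones to the family. The current union has at most $4K^{t+1}$ elements. So each increment has conditional mean at most
$$4MK^{t+1}/(|W|-K)=O(K^{t-1/5}).$$
By (C1), the clean values have excess $O(K^{t+4/5})$. Adding the unclean values, the skeleton entries in $W$, and $v$ preserves this bound. Hence it holds for $L_t(v)\cup\{v\}$.

Consider a nonsimple proper chain from $(v,t+1)$ through $u\in L_t(v)$. Either its tail is nonsimple for $(u,t)$, or its tail is simple and its leaf lies in $\Lambda_t(u')$ for another $u'\in L_t(v)\cup\{v\}$. There are at most $t\varepsilon^2K^{t+1}$ chains of the first kind. The number of the second kind is at most twice the excess, which is less than $\varepsilon^2K^{t+1}$.

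*Part (b).* Take any $\mathcal G$-measurable family of $k$ concealed entries. Applying (C1) to $h\mathbf 1_{\mathrm{clean}}$, the sum of $h$ over their values is w.o.p.

$$
\frac{k}{|W|}\sum_{u\in W}h(u)+O(K^{4/5}). \tag{4.5}
$$

The family of all concealed entries gives the upper bound.

For the lower bound, take the concealed entries at leaves of simple inner chains. If the earlier lists are full, (4.3) and (a) give at least $(1-4\varepsilon t)K^t$ such leaves. They lie outside the skeleton and are determined by it, so (C1) gives $k\ge(1-5\varepsilon t)K$. Their values belong to $P_t(v)$ by (O1) and (O2). Now use (4.4) and (4.5). ∎

The relative error $O(\varepsilon t)$ is too large to locate $\theta_t(v)$ inside a window of width $\varepsilon$. We therefore need the first-order loss itself. Define the *deficit*
$$
\delta_t(v,x):=1-K^{-t}\,\#\{\text{proper chains from }(v,t)\text{ that are open at }x\}.
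$$

**Lemma 4.4.** *Let $1\le t\le\tau$, $v\in X$, $s\le1+\varepsilon$ and $W:=B_t(v,s)$. W.o.p.*
$$
|P_t(v)\cap W|=\frac K{n_t}\sum_{w\in W}\big(1-\delta_t(v,w)\big)+O(\zeta K).
$$

*Proof.* Condition on the skeleton of $(v,t)$. Call a chain *regular* if it is simple and has at most one outer step. By (4.2), (4.3) and Lemma 4.3(a), w.o.p. the number of other chains is at most
$$
2tK^{t-1}+t\varepsilon^2K^t+9t^2\varepsilon^2K^t=O(\zeta K^t).
$$
We may also assume that the skeleton has at most $3\lambda$ entries in $W$. Finally, we may assume that each point lies in at most $M$ of the sets $\Lambda_{t-1}(u)$, $u\in L_{t-1}(v)$. All three properties are determined by the skeleton.

Say that a chain *delivers* $w$ if $w\in L_j(u_j)$ for all $0\le j<t$. Every point of the pool is delivered by some chain. Let $Y$ count the pairs consisting of a regular chain and a point $w\in W$ that it delivers. By (C1), the leaves of the irregular chains have $O(\zeta K)$ entries in $W$. Together with (4.4), this gives
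$$|P_t(v)\cap W|=Y+O(\zeta K).$$
Let $Y^*$ be the main term in the statement. We show that $Y$ and $Y^*$ are concentrated and have nearly equal conditional means.

*Concentration.* Split $Y$ and $Y^*$ according to the point $u=u_{t-1}$ of the chain. The two terms belonging to $u$ are functions of the lists of $\Lambda_{t-1}(u)$, which is now a fixed set.

The term of $Y^*$ is at most $|W|/n_t\le2$. The term of $Y$ is dominated by a binomial variable of mean at most $2$. Truncating it at $3\lambda$ therefore changes nothing w.o.p. and has a negligible effect on its mean. By (C2), both $Y$ and $Y^*$ are w.o.p. within $O(K^{3/4})$ of their conditional means.

*Means.* Fix a regular chain with lea $a$, and a point $w\in W$ that is not a skeleton entry. Form a second configuration, denoted by primes, as follows. If $w\notin L_0(a)$, replace the last entry of $L_0(a)$ by $w$; otherwise change nothing. As a set, $L_0'(a)$ has the law of $L_0(a)$ conditioned on containing $w$.

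Outside an event of probability $O(K^{-1/4})$, the following hold:

1. No original list of $\Lambda_t(v)$ contains $w$. This fails with probability $O(K/n_t)$.
2. If $t\ge2$, the removed entry is not in $B_1(u_1,2)$. This fails with probability $O(1/K)$.
3. Both configurations satisfy (4.3). For the original one, the conditional failure probability is w.o.p. at most $n^{-2}$. Conditioning on $w\in L_0(a)$ multiplies it by at most $n$.

We claim that under 1–3,

$$
\text{the chain delivers $w$ in the primed configuration}\iff\text{it is open at $w$ in the original one.} \tag{4.6}
$$

For an inner chain, both sides hold by (O1). Otherwise let $j$ be its only outer step. We show by induction on $1\le i\le j$ that

$$
P_i'(u_i)\cap B_i(u_i,2)=\big(P_i(u_i)\cap B_i(u_i,2)\big)\cup\{w\}. \tag{4.7}
$$

The point $w$ lies in each of these balls by (3.2). Since the chain is simple, $L_{i-1}(u_{i-1})$ is the only list contributing to $P_i(u_i)$ that can change. For $i=1$, (4.7) follows from condition 2. If $i<j$, then step $i$ is not outer. By (3.2) and (4.3), in both configurations $u_i$ keeps every point of its pool that lies in $B_{i+1}(u_{i+1},2)$. This passes (4.7) from $i$ to $i+1$.

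By (4.7), $w\in L_j'(u_j)$ exactly when $\rho_j(u_j,w)\le1+\varepsilon$ and fewer than $K$ points of $P_j(u_j)$ are nearer to $u_j$ than $w$. As $w\notin P_j(u_j)$, this says that $\rho_j(u_j,w)\le\theta_j(u_j)$. The other steps impose no condition, by (O1). This proves (4.6).

Multiply the probabilities in (4.6) by $\mathbb P(w\in L_0(a))=K/(n-1)$, and sum over regular chains and over $w$. The exceptional events contribute $O(K^{3/4})$, the omitted skeleton entries $O(\lambda)$, and the irregular chains $O(\zeta K)$. Hence the conditional means of $Y$ and $Y^*$ differ by $O(\zeta K)$. ∎

We can now control all the rounds together.

**Proposition 4.5.** *W.o.p. all lists at times $t\le\tau$ are full.*

*Proof.* Assume (4.3), and the conclusion of Lemma 4.4 for all the distinct balls that it covers. Assume also the conclusion of Lemma 4.3(b) for the polynomially many functions used below. The rest of the argument is deterministic.

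Let $N_t(z):=\{y\in X:d(z,y)\le Ar_t\}$. With maxima over $z\in X$ and $v,v',x,x'\in N_t(z)$, define
$$
V_t:=\max|\delta_t(v,x)-\delta_t(v',x)|,\quad H_t:=\max|\delta_t(v,x)-\delta_t(v,x')|,\quad D_t:=\max\delta_t(v,x).
$$
All three vanish at $t=1$. Suppose that $t\le\tau$, that the lists before time $t$ are full, and that $D_t\le\varepsilon/4$.

*Step 1: the thresholds.* Put $\bar\delta(v):=n_t^{-1}\sum_{w\in B_t(v,1)}\delta_t(v,w)\le\varepsilon/3$. For $|s-1|\le\varepsilon$, Lemma 4.4 and (G1) give
$$
|P_t(v)\cap B_t(v,s)|=K\big(s-\bar\delta(v)+O(\zeta)\big).
$$
Since $\zeta=o(\varepsilon)$, the lists at time $t$ are full, and

$$
\theta_t(v)=1+\bar\delta(v)+O(\zeta). \tag{4.8}
$$

Fix $z$. For $u\in B_t(z,2)$, put $\Theta(u):=1+n_t^{-1}\sum_{w\in B_t(u,1)}\delta_t(z,w)$. All points in this sum lie in $N_t(z)$. From (4.8), (G1) and (3.3) we obtain, for $v,v'\in N_{t+1}(z)$ and $u\in B_t(z,2)$,

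$$
\begin{aligned}
|\theta_t(v)-\theta_t(v')|&\le V_t+O(\zeta),\\
|\theta_t(u)-\Theta(u)|&\le V_t+O(\zeta),\\
|\theta_t(u)-\theta_t(v)|&\le V_t+H_t+O(\zeta).
\end{aligned} \tag{4.9}
$$

Also, (3.3) and $D_t\le\varepsilon$ show that $\Theta$ varies by $O(\varepsilon^2)$ over distances at most $\varepsilon r_t$.

*Step 2: the recursion.* Let $v,x\in N_{t+1}(z)$. Put $h_x(u):=\delta_t(u,x)$ if $\rho_t(u,x)\le\theta_t(u)$, and $h_x(u):=1$ otherwise. Splitting chains at their first step gives the identity
$$
\delta_{t+1}(v,x)=\frac1K\sum_{u\in L_t(v)}h_x(u).
$$

By (3.2) and (4.3), the second case of the definition occurs for only $O(\varepsilon n_t)$ points of $B_t(v,1+\varepsilon)$. Hence $h_x$ has sum $O(\varepsilon n_t)$ on this ball. Apply Lemma 4.3(b) to $h_x\mathbf 1_{B_t(v,s)}$ for each of the at most $n$ distinct balls with $s\le1+\varepsilon$, and then choose $s=\theta_t(v)$. The relative error $O(\varepsilon t)$ now costs only $O(\varepsilon^2t)$, so
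$$
\delta_{t+1}(v,x)=\frac1{n_t}\sum_{u\in B_t(v,\theta_t(v))}h_x(u)+O(\zeta).
$$

Moving the center from $v$ to $z$ costs $O(\varepsilon^2)$, by (3.3). So does adding or removing the terms $\delta_t(u,x)$ for $O(\varepsilon n_t)$ points $u$. Therefore

$$
\delta_{t+1}(v,x)=I(x)+J(\theta_t(v),x)+O(\zeta), \tag{4.10}
$$

where
$$
I(x):=\frac1{n_t}\sum_{u\in B_t(z,1)}\delta_t(u,x),\qquad J(s,x):=\frac1{n_t}\#\{u\in B_t(z,s):\rho_t(u,x)>\theta_t(u)\}.
$$

*Step 3: the three bounds.* The main terms of (4.10) depend on $v$ only through $\theta_t(v)$. By (G1), $|J(s,x)-J(s',x)|\le|s-s'|+O(\varepsilon^2)$. The first line of (4.9) thus gives
$$V_{t+1}\le V_t+O(\zeta).$$

Next, for $x,x'\in N_{t+1}(z)$ we have $|I(x)-I(x')|\le H_t+O(\varepsilon^2)$. A point $u$ counted in just one of $J(s,x)$ and $J(s,x')$ satisfies $|\rho_t(z,u)-\theta_t(u)|=O(\varepsilon^2)$, by (3.2). It therefore satisfies $|\rho_t(z,u)-1|\le2\varepsilon$ and, by the second line of (4.9), $|\rho_t(z,u)-\Theta(u)|\le V_t+O(\zeta)$. Now (G2) gives
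$$H_{t+1}\le H_t+O(V_t+\zeta).$$

Finally, $I(x)\le D_t+O(\varepsilon^2)$. A point counted in $J(\theta_t(v),x)$ satisfies $\theta_t(u)-O(\varepsilon^2)\le\rho_t(z,u)\le\theta_t(v)$. The third line of (4.9) and (G1) give
$$D_{t+1}\le D_t+V_t+H_t+O(\zeta).$$

Summing these inequalities in turn yields $V_{t+1}=O(t\zeta)$, $H_{t+1}=O(t^2\zeta)$ and $D_{t+1}=O(t^3\zeta)$. By (3.1), $t^3\zeta\le\lambda^{5/2}\varepsilon^2=o(\varepsilon)$. Hence $D_{t+1}\le\varepsilon/4$, and the induction continues. ∎

*Proof of Theorem 3.1.* By Proposition 4.5, w.o.p. the capped and true descents agree through round $\tau$. Part (a) follows from (4.3), the cap and (G1). Part (b) is Lemma 4.1 with $W=NN(v)$, since $K^2/n_\tau\le K^{3/4}$.

For (c), put $N:=n_{\tau+1}$, so that $K^{1/4}\le N<K^{5/4}$ and $K^{\tau+1}=n/N$. Let $\Lambda^{\circ}(y)$ be the set of leaves of inner chains from $(y,\tau+1)$. It is determined by the skeleton.

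At least $(1-3\varepsilon)K$ members $u$ of $L_\tau(y)$ are reached by a non-outer step. Each of them has $(1-o(1))K^\tau$ simple inner chains. By Lemma 4.2, each leaf is counted for at most $M$ of these members. Thus w.o.p.

$$
|\Lambda^\circ(y)|\ge\frac{n}{2MN}\qquad\text{for all }y. \tag{4.11}
$$

If $x\in NN(y)$, then $d(y,x)=O(\varepsilon^5r_\tau)$ by (G3). So (O1) and (O2) give

$$
x\in NN(y)\ \text{ and }\ x\in L_0(a)\text{ for some }a\in\Lambda^\circ(y)\quad\Longrightarrow\quad x\in L_{\tau+1}(y). \tag{4.12}
$$

Fix $v$ and $w\in NN(v)$, and let $S:=\{y\in NN(v):w\in NN(y)\}$. By (G3), $cK\le|S|\le K$.

First read the skeleton of $(v,\tau+1)$. By (4.2) and (4.11), at least $n/(3MN)$ lists of $\Lambda^\circ(v)$ remain unread. Read their entries one at a time, and then finish evaluating $(v,\tau+1)$. Until half of $S$ has appeared among these entries, each of them is a new point of $S$ with conditional probability at least $cK/n$. As $K^2/(MN)\ge K^{0.7}$, comparison with a binomial variable and (4.12) show that w.o.p.
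$$
Y:=S\cap L_{\tau+1}(v)\quad\text{satisfies}\quad |Y|\ge cM^{-1}K\min(1,K/N).
$$

Next read the skeletons of $(y,\tau+1)$ for all $y\in Y$. By (4.2), at most $\lambda n/N$ lists have been read in total. Split $S$ into sets of size at most $N$ and apply Lemma 4.2. W.o.p. each point lies in at most $3M\max(1,K/N)$ of the sets $\Lambda_{\tau+1}(y)$, $y\in S$. Therefore
$$
\Big|\bigcup_{y\in Y}\Lambda^\circ(y)\Big|\ge cM^{-3}\min\Big(N,\frac{K^2}N\Big)\frac nN .
$$

The right side is at least $cK^{1/10}n/N$, so at least half of these lists are still unread. It is also at least $cnK^{-0.65}$. Each unread list other than that of $w$ contains $w$ independently with probability $K/(n-1)$. So one of them contains $w$, except with probability $\exp(-cK^{0.35})$.

By (4.12), $w\in L_{\tau+1}(y)$ for some $y\in L_{\tau+1}(v)$. Hence $w\in L_t(v)$ for all $t\ge\tau+2$. A union bound over $v$ and $w$ finishes the proof. ∎

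## 5 Conclusion

On samples from a closed manifold, forward NND with polylogarithmic lists divides the rank radius of every list by $K$ in each round. It then reaches the exact $K$-NN graph in two more rounds.

Two questions remain. The first is the version with reverse neighbors, which is outside our theorem. There the thresholds of a point also affect the edges along which it is passed to others, and (4.10) acquires further terms. The second is the smallest sufficient list length, which our results place between $\log n$ and $(\log n)^{240m}$.

## 6 Appendix

### 6.1 Proof of Lemma 3.3

In normal coordinates, a geodesic ball of radius $r$ about $z$ has mass $\alpha p(z)r^m(1+O(r))$. For $d(z,u)=O(r_t)$, (2.1) gives $\rho_t(z,u)=\alpha p(z)K^td(z,u)^m+O(r_t)$. Hence $\{\rho_t(z,\cdot)\le s\}$ has mass $(s+O(r_t))K^{-t}$. Condition on $z$ and apply (C1) on a grid of values of $s$ with mesh $\varepsilon^2$. Monotonicity in $s$ gives (G1).

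For (G2), use polar coordinates at $z$ to cover the shell $|\rho_t(z,\cdot)-1|\le2\varepsilon$ by $O(\varepsilon^{1-m})$ cells of diameter at most $\varepsilon r_t$. Each cell is the product of a radial interval and a set of directions of measure $O(\varepsilon^{m-1})$. Slice each cell into radial slabs of thickness $\varepsilon^2r_t$. Since $\varepsilon^{m+1}n_t\ge K$, w.o.p. every slab contains $O(\varepsilon^{m+1}n_t)$ sample points. This event does not depend on $\Theta$.

Within one cell, the points to be counted have values of $\rho_t(z,\cdot)$ in an interval of length $3\omega$. They therefore occupy $O(\omega/\varepsilon^2)$ slabs. Multiplying the three bounds gives $O(\omega n_t)$.

For (G3), put $r(z):=(K/(\alpha p(z)n))^{1/m}$. By (C1), w.o.p. the $K$th neighbor of every $z$ is at dissimilarity $(1+o(1))r(z)$. For each pair $z,w$, take the ball of radius $r(z)/4$ about a geodesic midpoint. Conditioning on the pair, w.o.p. this ball contains at least $cK$ other sample points. If $w\in NN(z)$, these points are within $(3/4+o(1))r(z)$ of both $z$ and $w$, and $r(\cdot)$ is constant there up to a factor $1+o(1)$. They therefore have the required property. ∎

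### 6.2 Proof of Lemma 4.2

We use moments of order $\ell:=\lceil\lambda^2\rceil$, for which $(1+1/\lambda)^{-\ell}\le e^{-\lambda/2}$. Restricting a moment to non-interacting tuples is a standard device for upper tails; see [8].

Say that $u$ *returns at level $t$* if it is an entry of a list of $\mathrm{Sk}_t(u)$. Let $\mathbb P_u$ denote probability over $L_0(u)$, with all other initial lists held fixed. For $b\ne u$, put
$$
q_t(u,b):=\mathbb P_u\big(b\in\Lambda_t(u),\ u\text{ does not return at level }t\big).
$$
Define
$$
c_1:=2,\qquad m_t:=(1+3/\lambda)c_t+9\lambda^5,\qquad c_{t+1}:=c_t/K+(1+2/\lambda)m_t .
$$
For $t\le\sqrt\lambda$ this gives $c_t\le m_t=O(t\lambda^5)\le M$.

Let $\mathcal E_t$ be the event that $q_t(u,b)\le c_t/n_t$ for all $u\ne b$. The event $\mathcal E_1$ always holds. Assume that $\mathcal E_t$ holds w.o.p. We prove the lemma at level $t$ with the bound $m_t$, and then, if $t\le\tau$, that $\mathcal E_{t+1}$ holds w.o.p.

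*Step 1: few points return.* Let $R$ points of $S$ return at level $t$. The skeletons of $\ell$ given points have at most $2\ell tK^t$ entries in total. All $\ell$ points appear among these entries with probability at most $(2\ell tK^t/(n-K))^\ell\le(4\ell t/n_t)^\ell$. Hence $\mathbb E\binom R\ell\le(8et)^\ell$, and Markov's inequality gives $R\le\lambda^3$ w.o.p.

Also, Lemma 4.1 gives $|\Lambda_t(u)\cap S|\le3\lambda+1$ for all $u$, w.o.p.

*Step 2: the multiplicity bound.* Fix $b$. Let $k$ be the number of nonreturning $u\in S\setminus\{b\}$ with $b\in\Lambda_t(u)$. Let $Z$ count the ordered $\ell$-tuples of such points in which $u_j\notin\Lambda_t(u_i)$ whenever $i\ne j$.

A uniformly chosen tuple of these $k$ points violates the last condition with probability at most $\ell^2(3\lambda+1)/k$. So $k\ge8\lambda^5$ implies $Z\ge k^\ell/2$.

Now fix distinct $u_1,\dots,u_\ell$ and condition on all other lists. The requirements on $u_i$ depend only on $L_0(u_i)$, because its evaluation can be halted as soon as it asks for the list of another $u_j$. These requirements are therefore conditionally independent. The $i$th has probability at most $q_t(u_i,b)$, whatever the lists of the other $u_j$ may be. If $\mathcal E_t$ holds for some value of those lists, each probability is thus at most $c_t/n_t$. It follows that
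$$\mathbb E[Z\mathbf 1_{\mathcal E_t}]\le(|S|c_t/n_t)^\ell .$$

By Markov's inequality, w.o.p. $k\le\max\{8\lambda^5,(1+1/\lambda)^2c_t\}$. Adding the returning points and $b$ itself gives at most $m_t$.

*Step 3: the chance of meeting a given point.* Let $t\le\tau$ and $y\ne u$. Let $g(u,y)$ be the $\mathbb P_u$-probability that $u$ does not return at level $t$ and that some list of $\Lambda_t(u)$ contains $y$. For $a\ne u$, let $\pi(a)$ be the $\mathbb P_u$-probability that, in addition, the first such list to be read is $L_0(a)$. Then
$$g(u,y)\le \frac K{n-1}+\sum_a\pi(a),\qquad \pi(a)\le q_t(u,a).$$
On $\mathcal E_t$ we therefore have
$$
\Big(\sum_a\pi(a)-\frac{\ell c_t}{n_t}\Big)_+^{\ell}\le\sum_{a_1,\dots,a_\ell\text{ distinct}}\pi(a_1)\cdots\pi(a_\ell).
$$

Run $\ell$ evaluations of $(u,t)$ in succession, with independent copies of $L_0(u)$ and the same other lists. Stop each at its first list containing $y$. The expectation of the right side is at most the probability that the runs stop at distinct points other than $u$.

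For this to happen, every run must find $y$ in a list that has never been read before, because the only lists containing $y$ that were read earlier are the earlier stopping points. For each run, this has conditional probability at most $(K+1)^tK/(n-1)\le(1+\varepsilon^2)/n_{t+1}$. Apply Markov's inequality and note that $\ell c_t\le2\lambda^8\le K/\lambda^2$. We obtain, w.o.p.,
$$
g(u,y)\le(1+2/\lambda)/n_{t+1}\qquad\text{for all }y\ne u.
$$

*Step 4: the next level.* Fix $u\ne b$ and let
$$
Q:=\{y\in B_t(u,1+\varepsilon):\ b\in\Lambda_t(y),\ u\notin\Lambda_t(y)\}.
$$
This set does not depend on $L_0(u)$, since the evaluation of $(y,t)$ can be halted when it asks for that list. By Step 2, $|Q|\le m_t$ w.o.p.

Suppose that $u$ does not return at level $t+1$. Then it does not return at level $t$, and $u\notin\Lambda_t(y)$ for every $y\in L_t(u)$. If also $b\in\Lambda_{t+1}(u)$, then either $b\in\Lambda_t(u)$ or $L_t(u)$ meets $Q$. Consequently, w.o.p.,
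$$
q_{t+1}(u,b)\le q_t(u,b)+\sum_{y\in Q}g(u,y)\le\frac{c_{t+1}}{n_{t+1}} .
$$
This completes the induction. ∎

### 6.3 Proof of Proposition 3.2

By (C1), w.o.p. every set $NN(v)$ lies within distance $C(\lambda/n)^{1/m}$ of $v$, and every ball of that radius about a sample point contains $O(\lambda)$ sample points. So at least $cn/\lambda$ points are true neighbors of some point.

Each of them is absent from all initial lists with probability $(1-K/(n-1))^{n-1}\ge n^{\gamma-1}/2$. These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one. A point absent from all initial lists never enters any list. ∎
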